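# SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS AT SINGULAR STATES OF THE THREE-DIMENSIONAL NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order sufficient condition of Tröltzsch and Wachsmuth for box-constrained control of the instationary Navier-Stokes equations is extended from two to three space dimensions. States are weak solutions, which need be neither regular nor unique. We assume that the first-order conditions hold with an adjoint state $\bar\lambda$ of specified regularity, and that the Hessian of the Lagrange function is positive on the critical cone. Quadratic growth in an $L^2$-neighborhood of the state then follows if $\mathbb I+\nabla\bar\lambda+\nabla\bar\lambda^T$ is uniformly positive definite near a singular set of the reference state. For Leray-Hopf solutions this set consists of the singular time slices. For suitable weak solutions it consists of the interior singular points and the boundary at singular times. An example with a fixed body force of the energy class shows that the pointwise condition cannot be omitted and that its constant is sharp.

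**Key words.** Optimal control, Navier-Stokes equations, suitable weak solutions, singular set, control constraints, second-order optimality conditions

**AMS subject classifications.** Primary 49K20, Secondary 35Q30, 76D55

## 1. Introduction

This paper is concerned with second-order sufficient conditions for the distributed control of three-dimensional instationary flows. Such conditions certify that a solution of the optimality system of a nonconvex problem is a local minimum. The quadratic growth that they provide is the starting point of stability and error analysis.

Tröltzsch and Wachsmuth [19] proved that coercivity of the Hessian, on directions vanishing on strongly active sets, gives quadratic growth in an $L^s$-neighborhood of the control. Their instationary result, [19, Theorem 4.12], is confined to two space dimensions. Conditions without a gap to the necessary ones were later obtained by Casas, Mateos and Raymond [9] for nonsingular steady states, and by Casas and Chrysafinos [6] for two-dimensional evolutions. Measure-valued and bang-bang controls in two dimensions are treated in [8, 13]. In three dimensions, Casas and Chrysafinos [7] developed the second-order theory for strong solutions, using a tracking functional that enforces regularity. Vexler [20] dispenses with a control-to-state mapping for semilinear elliptic equations, where the states are still bounded.

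All second-order results for the instationary Navier-Stokes equations that we know of require a regular reference state. In three dimensions this is a real restriction. Smooth forces can produce singularities in finite time, a result due to OpenAI for which we refer to Lei and Ren [16]. For forces in $L^1(0,T;L^2)$, Leray-Hopf solutions can be non-unique [1].

We prove a sufficient condition that applies at singular states (Theorem 4.4). The new difficulty is that normalized differences of states may concentrate on the singular set, where the linearized equation does not detect them. We show that they cannot concentrate anywhere else. Positivity on the critical cone therefore has to be supplemented only by the inequality
$$\mathbb I+\nabla\bar\lambda+\nabla\bar\lambda^T\ge\kappa\,\mathbb I,\qquad\kappa>0,$$
near the singular set of Definition 3.3. If this set is empty, the additional requirement is void and our condition is also necessary for quadratic growth (Theorem 4.6). In particular, [19, Theorem 4.12] is a special case.

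Without the additional requirement the three-dimensional statement is false. Theorem 5.5 exhibits a state with one singular point and a family of problems with trivial critical cone. In this family, quadratic growth holds if and only if the above matrix is positive definite at that point.

Two limitations should be stated. At a singular state, the existence of an adjoint state with the regularity of Definition 4.1 is a hypothesis; we do not claim that every minimizer has one. Moreover, the counterexample uses a fixed force in $L^1(0,T;L^2)\cap L^2(0,T;H^{-1})$ besides the control. The sufficiency theorem does apply to singular states without such a force (Example 5.2), but its sharpness in that case is left open.

Several ideas are taken from earlier work. The indirect proof of growth follows Bonnans [3], and neighborhoods of the state are used for parabolic problems in [10]. The above matrix occurs in Brenier's dual formulation of the Euler equations [4], where it is nonnegative on the whole space-time cylinder. At regular times we use Serrin's weak-strong argument [17]. At regular points we combine a local energy inequality for a difference of solutions, as in Jia and Šverák [14], with Wolf's device of absorbing the harmonic pressure into the velocity [21]; see also [15]. The counterexample rests on the parametric instability of Kelvin waves [2, 11] and on a symmetrization going back to Golovkin, see [12].

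## 2. The optimal control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. We minimize
$$J(y,u)=\frac12\int_\Omega|y(T)-y_T|^2dx+\frac12\int_Q|y-y_Q|^2dx\,dt+\frac\gamma2\int_Q|u|^2dx\,dt\tag{2.1}$$
subject to
$$\begin{aligned}y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p&=f+u,\qquad\operatorname{div}y=0&&\text{in }Q,\\ y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)&=y_0&&\text{in }\Omega,\end{aligned}\tag{2.2}$$
and to
$$u\in U_{ad}=\{u\in L^2(Q)^n:\ u_{a,i}\le u_i\le u_{b,i}\text{ a.e. on }Q,\ i=1,\dots,n\}.$$
Here $\nu,\gamma>0$, $y_T\in L^2(\Omega)^n$ and $y_Q\in L^2(Q)^n$, and $y_0$ belongs to the space $H$ defined below. The bounds are measurable and may be infinite. The force $f\in L^2(0,T;H^{-1}(\Omega)^n)$ is fixed. No smallness of the data is assumed. The instationary problem of [19] has $n=2$ and $f=0$.

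## 3. The state equation

### 3.1. Notations and preliminary results

Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)^n$. Its closures in $L^2$ and $H_0^1$ are $H$ and $V$. We write $|\cdot|_q$, $\|\cdot\|_q$ and $\|\cdot\|_{q,O}$ for the norms of $L^q(\Omega)$, $L^q(Q)$ and $L^q(O)$, $O\subset Q$. The scalar products of $L^2(\Omega)$ and $L^2(Q)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_Q$. The letter $c$ denotes a generic constant.

Our conventions are $(y\otimes z)_{ij}=y_iz_j$, $(\nabla z)_{ij}=\partial_iz_j$ and $(\operatorname{div}G)_j=\sum_i\partial_iG_{ij}$. Further,
$$Dz=\tfrac12(\nabla z+\nabla z^T),\qquad b(y,z,w)=((y\cdot\nabla)z,w).$$
On $V$, the form $b$ is antisymmetric in its last two arguments.

For an interval $I$ let $E(I)=L^\infty(I;H)\cap L^2(I;V)$, with
$$\|z\|_{E(I)}^2=\operatorname*{ess\,sup}_{t\in I}|z(t)|_2^2+\int_I|\nabla z|_2^2\,dt,$$
and let $E=E([0,T])$. Put $m=2+4/n$. Then $1/m+1/(n+2)=1/2$, and $(n+2)/2$ is conjugate to $m/2$. The Gagliardo-Nirenberg inequality gives
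$$|z|_m\le c_0|z|_2^{2/(n+2)}|\nabla z|_2^{n/(n+2)},\qquad\|z\|_{m,\Omega\times I}\le c_0\|z\|_{E(I)}\tag{3.1}$$
for fields vanishing on $\Gamma$, solenoidal or not. The constant $c_0$ depends only on $n$.

If $z_k\to0$ in $L^2(O)$ and $(z_k)$ is bounded in $L^m(O)$, then
$$\int_O|\beta|\,|z_k|^2\to0\qquad\text{for every }\beta\in L^{(n+2)/2}(O).\tag{3.2}$$
This is clear for bounded $\beta$ and follows in general by approximation.

**Lemma 3.1.** *Let $a_1,a_2\in C_w([s,t];H)\cap L^2(s,t;V)$ have time derivatives in $L^1(s,t;V')$. Suppose that $a_1'$ is a finite sum of functionals $\varphi\mapsto(F,\varphi)$ or $\varphi\mapsto(F,\nabla\varphi)$. In each term let $F\in L^r(\Omega\times(s,t))$ for some $1<r<\infty$ such that $a_2$, respectively $\nabla a_2$, belongs to $L^{r'}$. Suppose the same with $a_1$ and $a_2$ interchanged. Then*
$$(a_1(t),a_2(t))-(a_1(s),a_2(s))=\int_s^t\langle a_1',a_2\rangle+\langle a_2',a_1\rangle\,d\tau .$$

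*Proof.* Extend $a_i$ by zero and let $a_i^\varepsilon$ be its convolution in time with an even mollifier. Test $a_1'$ with $a_2^\varepsilon$ and $a_2'$ with $a_1^\varepsilon$, integrate by parts, and add. The terms containing the derivative of the mollifier cancel, since this derivative is odd. At both end points $a_i^\varepsilon\rightharpoonup a_i/2$ in $H$, which gives the left-hand side. The remaining integrals converge by Hölder's inequality. ∎

### 3.2. Weak solutions and the singular set

**Definition 3.2** (Weak solutions). *A function $y\in C_w([0,T];H)\cap L^2(0,T;V)$ with $y_t\in L^1(0,T;V')$ and $y(0)=y_0$ is a Leray-Hopf solution of (2.2) if*
$$\langle y_t,\varphi\rangle+\nu(\nabla y,\nabla\varphi)+b(y,y,\varphi)=\langle f+u,\varphi\rangle\qquad\forall\varphi\in V$$
*holds a.e. on $(0,T)$, and if*
$$\tfrac12|y(t)|_2^2+\nu\int_s^t|\nabla y|_2^2\le\tfrac12|y(s)|_2^2+\int_s^t\langle f+u,y\rangle\qquad\forall t\in[s,T]\tag{3.3}$$
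*holds for $s=0$ and for almost all $s$. For $n=3$ it is called suitable if, in addition, the differential equation (2.2) holds in $\mathcal D'(Q)$ with some $p\in L^{3/2}_{loc}(Q)$, and*
$$(\partial_t-\nu\Delta)\tfrac12|y|^2+\nu|\nabla y|^2+\operatorname{div}\big((\tfrac12|y|^2+p)y\big)\le(f+u)\cdot y\quad\text{in }\mathcal D'(Q).\tag{3.4}$$

Leray-Hopf solutions exist for every control, and for $n=2$ they are the usual unique weak solutions [18, Chapter V]. By (3.3), bounded sets of controls in $L^2(Q)^n$ give bounded sets of states in $E$. Moreover, $y(t)\to y_0$ in $H$ as $t\downarrow0$.

We treat two settings at once. A pair $v=(y,u)$ is *admissible* if $u\in U_{ad}$ and

- **(LH)** $y$ is any Leray-Hopf solution associated with $u$, or
- **(SW)** $n=3$ and $y$ is any suitable solution associated with $u$.

From now on, one setting and an admissible reference pair $\bar v=(\bar y,\bar u)$ are fixed. Neighborhoods are taken relative to $[0,T]$ or $\bar Q$.

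**Definition 3.3** (Singular set). *A time $t\in[0,T]$ is regular if $\bar y\in L^{n+2}(\Omega\times I)^n$ for a neighborhood $I$ of $t$. The set of all other times is denoted by $\Sigma$. A point of $\Omega\times[0,T]$ is regular if $\bar y$ belongs to $L^{n+2}$ in a neighborhood of it. We put*
$$S=\bar\Omega\times\Sigma\ \text{ in case (LH)},\qquad S=(\bar\Omega\times\Sigma)\setminus\{\text{regular points}\}\ \text{ in case (SW)}.$$

The sets $\Sigma$ and $S$ are compact. By (3.1) they are empty for $n=2$. In case (SW), $S$ consists of the interior singular points and of $\Gamma\times\Sigma$. If $f+\bar u$ is bounded, the singular points in $Q$ of a suitable solution have one-dimensional parabolic Hausdorff measure zero [5]. We shall not use this fact.

### 3.3. Estimates away from the singular set

For an admissible pair $(y,u)$ we write in this subsection
$$w=y-\bar y,\qquad h=u-\bar u,\qquad\delta=\|w\|_2+\|h\|_2,$$
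$$G=y\otimes y-\bar y\otimes\bar y=y\otimes w+w\otimes\bar y .$$
Our aim is to bound $\nabla w$ outside $S$ linearly in $\delta$.

**Lemma 3.4.** *Let $I=[t_1,t_2]\subset[0,T]\setminus\Sigma$. Then $\|w\|_{E(I)}\le c\,\delta$ for all admissible pairs. If $t_1=0$, then $\|w\|_{E(I)}\le c\|h\|_2$.*

*Proof.* If $t_1=0$, put $s=0$. Otherwise fix $t_0\in(0,t_1)$ with $[t_0,t_2]\cap\Sigma=\emptyset$. Choose $s\in(t_0,t_1)$ such that (3.3) holds for $y$ and $|w(s)|_2^2\le\|w\|_2^2/(t_1-t_0)$.

On $\Omega\times(s,t_2)$ we have $\bar y\in L^{n+2}$, $\bar y\otimes\bar y\in L^2$ and $(y\cdot\nabla)y\in L^{(n+2)'}$. Thus Lemma 3.1 applies to the pairs $(\bar y,\bar y)$ and $(y,\bar y)$. We combine the two identities with (3.3) and use $b(y,y,\bar y)+b(\bar y,\bar y,y)=b(w,w,\bar y)$. For $t\in[s,t_2]$ this gives
$$\tfrac12|w(t)|_2^2+\nu\int_s^t|\nabla w|_2^2\le\tfrac12|w(s)|_2^2+\int_s^t(h,w)+b(w,w,\bar y).\tag{3.5}$$
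By (3.1) and Young's inequality,
$$|b(w,w,\bar y)|\le|w|_m|\nabla w|_2|\bar y|_{n+2}\le\tfrac\nu2|\nabla w|_2^2+c|\bar y|_{n+2}^{n+2}|w|_2^2.\tag{3.6}$$
Gronwall's lemma yields both claims. ∎

At a singular time the argument has to be localized in space. This produces cubic terms and a pressure, and neither is a priori of the right order in $\delta$.

**Lemma 3.5.** *Consider case (SW), and let $\mathcal M>0$. Every regular point has a neighborhood $O$ such that*
$$\|\nabla w\|_{2,O}\le c\,\delta$$
*for all admissible pairs with $\|u\|_2\le\mathcal M$.*

*Proof.* Constants may depend on $\mathcal M$, $\bar v$ and the cylinders chosen below, but not on $(y,u)$ or on the pressures. In particular, $\|y\|_E\le c$ and $\delta\le c$.

Let $C=B\times(t_1,t_2)\subset Q$, where $B\Subset\Omega$ is a ball and $\|\bar y\|_{5,C}\le\varepsilon_0$. The number $\varepsilon_0\in(0,1]$ depends only on $\nu$ and is fixed in Step 3. Let $B'\Subset B''\Subset B$ be concentric balls. Let $C'=B'\times(t_1',t_2)$, where either $t_1'>t_1$ or $t_1'=t_1=0$. With
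$$\Lambda=\Lambda(C):=\delta+\|w\|_{3,C}^2\le c,$$
we first prove
$$\|\nabla w\|_{2,C'}\le c\,\Lambda(C),\qquad\Lambda(C')\le\delta+c\,\Lambda(C)^{4/3}.\tag{3.7}$$

*Step 1: The pressure.* The difference $\pi=p-\bar p$ satisfies
$$w_t-\nu\Delta w+\operatorname{div}G+\nabla\pi=h.\tag{3.8}$$
Since $|G|\le|w|^2+2|w||\bar y|$ and $\frac12+\frac15=\frac7{10}$, we have $\|G\|_{10/7,C}\le c\Lambda$. Define on $\mathbb R^3$, for almost all $t$,
$$\pi_1=(-\Delta)^{-1}\big(\operatorname{div}\operatorname{div}(1_BG)-\operatorname{div}(1_Bh)\big).$$
The Calderón-Zygmund inequality and Young's convolution inequality give $\|\pi_1\|_{10/7,C}\le c\Lambda$. They also give $\pi_1\in L^{5/3}(C)$, because $G\in L^{5/3}(Q)$. By (3.8), the function $\pi_2=\pi-\pi_1\in L^{3/2}_{loc}(C)$ is harmonic in $x$.

Let $\eta$ be a radial mollifier in $x$ of radius less than $\operatorname{dist}(B'',\partial B)$. On $B''$ the mean value property gives $\eta*\nabla\pi_2=\nabla\pi_2$. Hence
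$$\nabla\pi_2=-\partial_t(\eta*w)+R,\qquad R=\eta*(\nu\Delta w-\operatorname{div}G-\nabla\pi_1+h),$$
and $\|R\|_{L^1(t_1,t_2;C^2(\bar B''))}\le c\Lambda$.

Put $s=0$ if $t_1=0$. Otherwise choose $s\in(t_1,t_2)$ with $|w(s)|_2\le c\delta$. Define
$$g(t)=\eta*(w(s)-w(t))+\int_s^tR\,d\tau .$$
This function is continuous with values in $C^2(\bar B'')$, and it satisfies $g(s)=0$ and $g_t=\nabla\pi_2$. Consequently $\operatorname{div}g=0$ and $\Delta g=0$. From $|g(t)|_{C^1(\bar B'')}\le c(|w(t)|_2+\Lambda)$ we obtain
$$\|g\|_{L^2(t_1,t_2;C^1(\bar B''))}\le c\Lambda,\qquad\|g\|_{L^\infty(t_1,t_2;C^1(\bar B''))}\le c.\tag{3.9}$$

*Step 2: A local energy inequality without $\pi_2$.* On $C''=B''\times(t_1,t_2)$ put
$$\tilde y=\bar y-g,\qquad\tilde p=\bar p+\pi_2,\qquad\tilde w=y-\tilde y=w+g.$$
Then $\tilde y\in L^5(C'')$ is solenoidal, $p-\tilde p=\pi_1$, and
$$\tilde y_t-\nu\Delta\tilde y+\nabla\tilde p=f+\bar u-\operatorname{div}(\bar y\otimes\bar y).$$
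Smooth solenoidal solutions of $\partial_ta_i-\nu\Delta a_i+\nabla p_i=F_i$, $i=1,2$, satisfy
$$(\partial_t-\nu\Delta)(a_1\cdot a_2)+2\nu\nabla a_1:\nabla a_2+\operatorname{div}(p_1a_2+p_2a_1)=F_1\cdot a_2+F_2\cdot a_1.$$
By mollification in space and time, this identity holds in $\mathcal D'(C'')$ for the pairs $(y,\tilde y)$ and $(\tilde y,\tilde y)$. Indeed, the pressures are in $L^{3/2}_{loc}$ and the velocities in $L^3\cap L^2(H^1)$. The term $(y\cdot\nabla)y\in L^{5/4}$ is paired with $\tilde y\in L^5$, and all other forces belong to $L^2(H^{-1})$.

Subtract the identity for $(y,\tilde y)$ from (3.4), and add half of the identity for $(\tilde y,\tilde y)$. The result is
$$(\partial_t-\nu\Delta)\tfrac12|\tilde w|^2+\nu|\nabla\tilde w|^2+\operatorname{div}(\pi_1\tilde w)\le h\cdot\tilde w-\tilde w\cdot\operatorname{div}G.$$
The last term is integrated first in $x$, at the almost all times at which the fields are in $H^1(B'')$. At these times we can integrate by parts, using
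$$G=y\otimes\tilde w+Z,\qquad Z=\tilde w\otimes\bar y-g\otimes\bar y-y\otimes g.$$

Let $\psi$ be smooth with $0\le\psi\le1$, supported in $B''\times[t_1,t_2]$, and equal to one on $C'$. If $t_1>0$, let $\psi$ vanish near $t=t_1$. If $t_1=0$, note that $\tilde w(t)\to0$ in $L^2(B'')$ as $t\downarrow0$. In both cases we obtain, for almost all $t$,
$$\begin{aligned}\tfrac12|\psi\tilde w(t)|_2^2+\nu\int_{t_1}^t|\psi\nabla\tilde w|_2^2\le\int_{t_1}^t\!\int_{B''}\Big\{&\tfrac12|\tilde w|^2(\partial_t+\nu\Delta)\psi^2+\psi^2h\cdot\tilde w\\&+\big(\tfrac12|\tilde w|^2y+\pi_1\tilde w\big)\cdot\nabla\psi^2+Z:\nabla(\psi^2\tilde w)\Big\}.\end{aligned}\tag{3.10}$$

*Step 3: Proof of (3.7).* Let
$$X^2=\operatorname*{ess\,sup}_{(t_1,t_2)}|\psi\tilde w|_2^2+\|\nabla(\psi\tilde w)\|_{2,C''}^2<\infty.$$
Then $\|\psi\tilde w\|_{10/3,C''}\le c_0X$ by (3.1). Since $\|\tilde w\|_{2,C''}\le c\Lambda$, the first two terms on the right of (3.10) contribute at most $c\Lambda^2$.

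By (3.9) and the bounds for $y$ and $\bar y$ in $L^\infty(0,T;H)$, the function $|g|(|y|+|\bar y|)$ has norm at most $c\Lambda$ in $L^2(C'')$. Hence
$$|\tilde w||y|\le|w|^2+|w||\bar y|+|g||y|$$
has norm at most $c\Lambda$ in $L^{10/7}(C'')$, as does $\pi_1$. The third term therefore contributes at most $c\Lambda X$.

For the last term we use $\nabla(\psi^2\tilde w)=\psi\,(\nabla(\psi\tilde w)+\nabla\psi\otimes\tilde w)$. Its contribution is at most
$$\|\psi Z\|_{2,C''}(X+c\Lambda)\le(c_0\varepsilon_0X+c\Lambda)(X+c\Lambda).$$

Altogether, $X^2\le c_1\varepsilon_0X^2+c\Lambda X+c\Lambda^2$, where $c_1$ depends only on $\nu$. We fix $\varepsilon_0\le1/(2c_1)$ and obtain $X\le c\Lambda$.

Since $w=\tilde w-g$, this and (3.9) give the first estimate in (3.7). By (3.9) we also have $\|g\|_{3,C'}^3\le c\Lambda^2$. Thus $\|w\|_{3,C'}^2\le c\Lambda^2+c\Lambda^{4/3}\le c\Lambda^{4/3}$, which gives the second.

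*Step 4: Iteration.* Choose cylinders $C_0\supset\dots\supset C_5$ such that consecutive ones are related as $C$ and $C'$. We can arrange that $\|\bar y\|_{5,C_0}\le\varepsilon_0$ and that $\bar C_5$ is a neighborhood of the given point.

The interpolation inequality $\|w\|_3\le\|w\|_2^{1/6}\|w\|_{10/3}^{5/6}$ gives $\Lambda(C_0)\le c\delta^{1/3}$. Since $\frac13(\frac43)^4>1$, four applications of (3.7) give $\Lambda(C_4)\le c\delta$. A fifth gives $\|\nabla w\|_{2,C_5}\le c\delta$. ∎

### 3.4. The linearized equation

**Definition 3.6** (Linearized state). *Let $h\in L^2(Q)^n$. A function $z\in L^2(0,T;H)$, together with a value $z(T)\in H$, is a linearized state for $h$ if the following holds.*

*(i) For every $\varphi\in\mathcal V$, for almost all $t$ and for $t=T$,*
$$(z(t),\varphi)=\int_0^t\nu(z,\Delta\varphi)+2(z,(D\varphi)\bar y)+(h,\varphi)\,d\tau.\tag{3.11}$$

*(ii) $z\in E(I)$ for every compact interval $I\subset[0,T]\setminus\Sigma$, and $\nabla z$ is square integrable near every point of $\bar Q\setminus S$.*

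We need neither existence nor uniqueness of linearized states in general. Suppose, however, that $[0,t]\cap\Sigma=\emptyset$. Then $z\otimes\bar y\in L^2(\Omega\times(0,t))$, so $z_t\in L^2(0,t;V')$ and
$$\tfrac12|z(t)|_2^2+\nu\int_0^t|\nabla z|_2^2=\int_0^t(h,z)+b(z,z,\bar y).\tag{3.12}$$
By (3.6) and Gronwall's lemma,
$$|z(t)|_2+\|z\|_{E([0,t])}\le c\|h\|_2.\tag{3.13}$$

## 4. Optimality conditions

### 4.1. First order optimality conditions

**Definition 4.1** (First-order conditions). *The pair $\bar v$ satisfies the first-order conditions with adjoint state $\bar\lambda\in C_w([0,T];H)\cap L^2(0,T;V)$ if the following holds.*

*(i) $\nabla\bar\lambda\in L^{(n+2)/2}(Q)$, and $|\nabla\bar\lambda(\cdot)|_2$ is essentially bounded on a neighborhood of $\Sigma$.*

*(ii) $\bar\lambda_t\in L^1(0,T;V')$, and for all $\varphi\in V$*
$$\begin{aligned}-\langle\bar\lambda_t,\varphi\rangle+\nu(\nabla\bar\lambda,\nabla\varphi)-2((D\bar\lambda)\bar y,\varphi)&=(\bar y-y_Q,\varphi)\quad\text{a.e. on }(0,T),\\(\bar\lambda(T),\varphi)&=(\bar y(T)-y_T,\varphi).\end{aligned}\tag{4.1}$$

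*(iii) The function $d=\gamma\bar u+\bar\lambda$ satisfies $(d,u-\bar u)_Q\ge0$ for all $u\in U_{ad}$.*

Equation (4.1) is the usual adjoint equation, because
$$b(\bar y,\varphi,\bar\lambda)+b(\varphi,\bar y,\bar\lambda)=-2((D\bar\lambda)\bar y,\varphi).$$
For $n=2$, condition (i) is automatic. Throughout Section 4 we assume that $\bar v$ satisfies the first-order conditions.

Since $-b(z,z,\bar\lambda)=(z,(D\bar\lambda)z)$, the Hessian of the Lagrange function of [19] can be written as
$$\mathcal L_{vv}[(z,h)]^2=|z(T)|_2^2+\gamma\|h\|_2^2+\int_Qz\cdot(\mathbb I+2D\bar\lambda)z\,dx\,dt.\tag{4.2}$$
We take (4.2) as the definition. For $z\in E$ the integral converges by (3.1). We also put
$$\|(z,h)\|_*^2=\|z\|_2^2+|z(T)|_2^2+\|h\|_2^2.$$

**Lemma 4.2.** *Every admissible pair $v=(y,u)$ satisfies*
$$J(v)-J(\bar v)=(d,u-\bar u)_Q+\tfrac12\mathcal L_{vv}[v-\bar v]^2.\tag{4.3}$$

*Proof.* In the notation of Section 3.3,
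$$\langle w_t,\varphi\rangle=-\nu(\nabla w,\nabla\varphi)+(G,\nabla\varphi)+(h,\varphi).$$
We have $G\in L^{m/2}(Q)$ and $\nabla\bar\lambda\in L^{(m/2)'}(Q)$, as well as $(D\bar\lambda)\bar y\in L^{m'}(Q)$ and $w\in L^m(Q)$. Thus Lemma 3.1 applies to $(w,\bar\lambda)$ on $[0,T]$. Since $G:\nabla\bar\lambda=w\cdot(D\bar\lambda)w+2w\cdot(D\bar\lambda)\bar y$, it yields
$$(\bar y(T)-y_T,w(T))+(\bar y-y_Q,w)_Q=(\bar\lambda,h)_Q+\int_Qw\cdot(D\bar\lambda)w.$$
Inserting this in the expansion of the three squares in (2.1) gives (4.3). ∎

### 4.2. Second-order sufficient optimality condition

The *critical cone* $\mathcal C$ consists of all pairs $(z,h)$ such that $z$ is a linearized state for $h\in L^2(Q)^n$ and, almost everywhere and for all $i$,
$$h_i\ge0\text{ where }\bar u_i=u_{a,i},\qquad h_i\le0\text{ where }\bar u_i=u_{b,i},\qquad h_i=0\text{ where }d_i\ne0.\tag{4.4}$$
Our condition has two parts.

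**(SSC1)** *There are $\kappa>0$ and a relatively open set $N$ with $S\subset N\subset\bar Q$ such that*
$$\mathbb I+2D\bar\lambda\ge\kappa\,\mathbb I\qquad\text{a.e. on }N.$$

**(SSC2)** *For all $(z,h)\in\mathcal C\setminus\{0\}$ it holds that $\mathcal L_{vv}[(z,h)]^2>0$.*

If $S=\emptyset$, then (SSC1) holds with $N=\emptyset$. The matrix $\mathbb I+2D\bar\lambda$ has trace $n$, so (SSC1) implies that it is bounded on $N$. Together with the next lemma, this shows that (4.2) converges absolutely on $\mathcal C$.

**Lemma 4.3.** *Let $K\subset\bar Q\setminus S$ be compact.*

*(a) Every linearized state satisfies $\int_K|D\bar\lambda||z|^2<\infty$.*

*(b) Let $v_k=(y_k,u_k)$ be admissible, and let $\tau_k>0$ satisfy $\tau_k\to0$ and $\|v_k-\bar v\|_*\le c\tau_k$. Put $(z_k,h_k)=(v_k-\bar v)/\tau_k$. Then a subsequence of $(z_k,z_k(T),h_k)$ converges weakly in $L^2$ to $(z,z(T),h)$, where $z$ is a linearized state for $h$, and*
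$$\int_K(1+|D\bar\lambda|)\,|z_k-z|^2\to0.\tag{4.5}$$

*Proof.* Each point of $K$ has arbitrarily short cylindrical neighborhoods $\bar\omega\times I$ of one of two kinds:

1. $\omega=\Omega$, and $I$ is a compact interval disjoint from $\Sigma$.
2. In case (SW), $\omega\Subset\Omega$ is a small ball, the point is regular, and $\nabla\bar\lambda\in L^\infty(I;L^2)$.

For regular points whose time belongs to $\Sigma$, the last property follows from Definition 4.1(i). It suffices to argue on such neighborhoods.

(a) In the first case, $z\in L^m(\Omega\times I)$ and $D\bar\lambda\in L^{(m/2)'}$. In the second case, $z\in L^2(I;L^4(\omega))$ if the neighborhood is small, and $D\bar\lambda\in L^\infty(I;L^2)$. Hölder's inequality gives the claim.

(b) Select weakly convergent subsequences. For $\varphi\in\mathcal V$ and all $t$,
$$(z_k(t),\varphi)=\int_0^t\nu(z_k,\Delta\varphi)+(y_k\otimes z_k+z_k\otimes\bar y,\nabla\varphi)+(h_k,\varphi)\,d\tau.$$
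The states are bounded in $L^\infty(0,T;H)$, so the integrands are bounded in $L^2(0,T)$. Moreover, $y_k\to\bar y$ in $L^2(Q)$. Hence $(z_k(\cdot),\varphi)$ converges uniformly to the right-hand side of (3.11). This proves (3.11), with $z(T)$ the weak limit of $z_k(T)$.

The functions $z_k-z$ are bounded in $L^2(0,T;H)$, and $\mathcal V$ is dense in $H$. By projection onto $H$ and approximation,
$$(z_k-z,\varphi)\to0\quad\text{in }L^2(0,T)\qquad\text{for every }\varphi\in L^2(\Omega)^n.\tag{4.6}$$

By Lemma 3.4, $(z_k)$ is bounded in $E(I)$ in the first case. By Lemma 3.5, it is bounded in $L^2(I;H^1(\omega))$ in the second case, if the neighborhood is small. These bounds hold near every point of $\bar Q\setminus S$ and pass to the limit. Thus $z$ is a linearized state.

The imbedding $H^1(\omega)\subset L^4(\omega)$ is compact. For each $\varepsilon>0$ there are therefore finitely many $\varphi_l\in L^2(\omega)^n$ with
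$$|a|_{L^4(\omega)}^2\le\varepsilon|a|_{H^1(\omega)}^2+\sum_l(a,\varphi_l)_{L^2(\omega)}^2\qquad\forall a\in H^1(\omega)^n.$$
Together with (4.6), this gives $z_k\to z$ in $L^2(I;L^4(\omega))$. Now (4.5) follows from (3.1) and (3.2) in the first case, and from Hölder's inequality in the second. ∎

We can now prove the main result.

**Theorem 4.4.** *In either setting (LH) or (SW), let the admissible pair $\bar v$ satisfy the first-order conditions of Definition 4.1, together with (SSC1) and (SSC2). Then there exist $\alpha>0$ and $\rho>0$ such that*
$$J(v)\ge J(\bar v)+\alpha\big(\|u-\bar u\|_2^2+\|y-\bar y\|_2^2+|y(T)-\bar y(T)|_2^2\big)\tag{4.7}$$
*for all admissible pairs $v=(y,u)$ with $\|y-\bar y\|_2\le\rho$.*

*Proof.* Suppose the contrary. Then there are admissible pairs $v_k$ with
$$\|y_k-\bar y\|_2\le\frac1k,\qquad J(v_k)<J(\bar v)+\frac{\tau_k^2}k,\qquad\tau_k:=\|v_k-\bar v\|_*>0.\tag{4.8}$$

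We first show that $\tau_k\to0$. Put $\gamma_0=\min(1,\gamma)$. As $J$ is a sum of squares, $J(v_k)\ge\gamma_0\tau_k^2/4-J(\bar v)$. By (4.8), $(\tau_k)$ is bounded, so $(y_k)$ is bounded in $E$. From (4.3), the variational inequality and (3.2) we get
$$\Big(\frac{\gamma_0}2-\frac1k\Big)\tau_k^2\le\int_Q|D\bar\lambda|\,|y_k-\bar y|^2\to0.$$

Next, apply Lemma 4.3 with $K=\bar Q\setminus N$. Dividing (4.3) by $\tau_k^2$ gives
$$\frac1{\tau_k}(d,h_k)_Q+\frac12\mathcal L_{vv}[(z_k,h_k)]^2<\frac1k.\tag{4.9}$$
The first term is nonnegative. The second is bounded, by Lemma 4.3 and the boundedness of $D\bar\lambda$ on $N$. Hence $(d,h)_Q=0$.

The two sign conditions in (4.4) hold for $h_k$, and the variational inequality gives $d_ih_{k,i}\ge0$ almost everywhere. These properties are preserved under weak limits. It follows that $d_ih_i=0$ almost everywhere, and so $(z,h)\in\mathcal C$.

Finally, we claim that
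$$\mathcal L_{vv}[(z_k,h_k)]^2=\mathcal L_{vv}[(z,h)]^2+\mathcal L_{vv}[(z_k-z,h_k-h)]^2+o(1).$$
Indeed, the mixed integral over $K$ tends to zero by Lemma 4.3 and the Cauchy-Schwarz inequality. The other mixed terms tend to zero by weak convergence.

Let $\kappa_0=\min(\gamma_0,\kappa)$. We use (4.5) on $K$ and (SSC1) on $N$. Since $\|(z_k,h_k)\|_*=1$, we find
$$\mathcal L_{vv}[(z_k-z,h_k-h)]^2\ge\kappa_0\|(z_k-z,h_k-h)\|_*^2+o(1)=\kappa_0\big(1-\|(z,h)\|_*^2\big)+o(1).$$
Passing to the limit in (4.9) yields
$$\mathcal L_{vv}[(z,h)]^2+\kappa_0\big(1-\|(z,h)\|_*^2\big)\le0.$$
Both summands are nonnegative. The first is positive if $(z,h)\ne0$, by (SSC2). The second is positive if $(z,h)=0$. This is a contradiction. ∎

**Remark 4.5.** If $\mathbb I+2D\bar\lambda\ge0$ on all of $Q$, then (4.3) gives global optimality at once. This is the convexity mechanism of [4]. In Theorem 4.4 the matrix may be indefinite, and even unbounded, outside an arbitrarily small neighborhood of $S$.

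### 4.3. Regular reference states

Without singular times, the condition is also necessary. For two-dimensional flows and for strong solutions, statements of this type are known [6, 7].

**Theorem 4.6.** *Consider case (LH). Let $\Sigma=\emptyset$, and let $\bar v$ satisfy the first-order conditions of Definition 4.1. Then the following are equivalent.*

*(a) (SSC2) holds.*

*(b) There are $\alpha,\rho>0$ such that (4.7) holds for all admissible pairs with $\|y-\bar y\|_2\le\rho$.*

*(c) There are $\alpha,\rho>0$ such that (4.7) holds for all admissible pairs with $\|u-\bar u\|_2\le\rho$.*

*Proof.* Theorem 4.4 shows that (a) implies (b). Lemma 3.4 with $I=[0,T]$ shows that (b) implies (c).

Assume (c), and let $(z,h)\in\mathcal C$. Define $h_i^j=h_i$ where $u_{a,i}\le\bar u_i+h_i/j\le u_{b,i}$, and $h_i^j=0$ elsewhere. By (4.4), $h^j\to h$ in $L^2(Q)^n$ and $(d,h^j)_Q=0$.

Fix $j$. For $0<\tau\le1/j$ let $y_\tau$ be a Leray-Hopf solution for $\bar u+\tau h^j\in U_{ad}$. By the proof of Lemma 3.4, $z_\tau=(y_\tau-\bar y)/\tau$ is bounded in $E$, and $z_\tau(T)$ is bounded in $H$. Lemma 4.3 with $K=\bar Q$ provides a sequence $\tau\to0$ along which $z_\tau$ converges to a linearized state $z^j$ for $h^j$.

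By (3.2), $z_\tau\otimes\bar y\to z^j\otimes\bar y$ in $L^2(Q)$. Hence (3.5) and (3.12) give
$$\limsup_{\tau\to0}\Big(\tfrac12|z_\tau(T)|_2^2+\nu\|\nabla z_\tau\|_2^2\Big)\le\tfrac12|z^j(T)|_2^2+\nu\|\nabla z^j\|_2^2.$$
Thus $z_\tau(T)\to z^j(T)$ strongly. Dividing (4.3) and (4.7) by $\tau^2$, we obtain in the limit
$$\mathcal L_{vv}[(z^j,h^j)]^2\ge2\alpha\|(z^j,h^j)\|_*^2.$$
By (3.13) we may let $j\to\infty$, and (a) follows. ∎

**Remark 4.7.** This contains [19, Theorem 4.12], where $n=2$, $\Sigma=\emptyset$ and $q\le2\le s$. The directions $h^j/j$ above are of the form $u-\bar u$ with $u\in U_{ad}$, and they vanish on the strongly active sets. The coercivity assumed in [19] therefore gives $\mathcal L_{vv}[(z,h)]^2\ge c\|h\|_q^2$ on $\mathcal C$, with $c>0$. In view of (3.13), this implies (SSC2). Statement (c) then gives $L^q$-growth in an $L^s$-neighborhood.

## 5. Singular states and sharpness of the pointwise condition

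In this section $n=3$, and we work in the setting (SW). Put $\mathbf 1=(1,1,1)$. Constant vectors are gradients, so adding one to the control changes only the pressure.

### 5.1. Problems with a prescribed adjoint state

**Lemma 5.1.** *Let $\bar y$ be a suitable solution for a bounded control $u^0$, with $\Sigma=\{T\}$. Let $\bar\lambda\in\mathcal V$ be independent of time. Define*
$$\begin{gathered}\bar u=u_a=u^0+\sigma\mathbf 1,\qquad u_b=u_a+\mathbf 1,\\ y_T=\bar y(T)-\bar\lambda,\qquad y_Q=\bar y+\nu\Delta\bar\lambda+2(D\bar\lambda)\bar y,\end{gathered}\tag{5.1}$$
*where $\sigma$ is so large that $d_i\ge1$ on $Q$ for all $i$. Then $(\bar y,\bar u)$ satisfies the first-order conditions with adjoint state $\bar\lambda$, and $\mathcal C=\{0\}$. In particular, (SSC2) holds.*

*Proof.* The targets belong to $L^2$, and (4.1) holds by their definition. The variational inequality follows from $d_i\ge1$ and $\bar u=u_a$. If $(z,h)\in\mathcal C$, then $h=0$. By (3.13), $z$ vanishes on $[0,t]$ for every $t<T$. By (3.11), also $z(T)=0$. ∎

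All constraints in (5.1) are strongly active, so the coercivity condition of [19] holds trivially as well.

**Example 5.2.** By [16, Corollary 1.3], there is a smooth solution of the Navier-Stokes equations on $\mathbb R^3\times[0,1)$ with a force in $C_c^\infty(\mathbb R^3\times(0,\infty))$ and the following properties. Velocity and pressure vanish for small times and are supported in a fixed compact set. The energy norm is finite. The maximum of the velocity tends to infinity as $t\uparrow1$.

After scaling, translation and extension by zero, the viscosity is $\nu$, the support lies in $\Omega$, the initial value is zero, and the blow-up time is $T$. Extend the velocity to $t=T$ by weak continuity. This gives a suitable solution $\bar y$ with $f=0$ and a smooth control $u^0$.

A finite $L^5$-norm would exclude blow-up by the Ladyzhenskaya-Prodi-Serrin criterion [18, Chapter V]. Hence $\Sigma=\{T\}$, and $S=(K_0\cup\Gamma)\times\{T\}$ with a nonempty compact set $K_0\subset\Omega$.

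Take any $\bar\lambda\in\mathcal V$ with $\mathbb I+2D\bar\lambda>0$ on $K_0$, however large it is elsewhere. For the data (5.1), Theorem 4.4 gives the growth (4.7) at a state that blows up.

### 5.2. Concentrating perturbations

For $0\ne w\in L^2(\mathbb R^3\times\mathbb R)^3$ put
$$\mathcal R(w)=\Big(\int|w|^2\,dx\,dt\Big)^{-1}\int w\otimes w\,dx\,dt.$$
We first construct a wave packet that grows out of zero in a linear flow and then decays.

**Lemma 5.3.** *Let $\mathbf e$ be a unit vector and $\varepsilon>0$. There exist a smooth trace-free matrix function $M(t)$, bounded together with all its derivatives, and Schwartz functions $\Phi,\Pi$ on $\mathbb R^3\times\mathbb R$ such that $W=\operatorname{curl}\Phi\ne0$ satisfies*
$$W_t-\nu\Delta W+(Mx\cdot\nabla)W+MW+\nabla\Pi=0,\qquad|\mathcal R(W)-\mathbf e\otimes\mathbf e|<\varepsilon.\tag{5.2}$$

*Proof.* After a rotation, $\mathbf e=\mathbf e_1$. Let $X_1=\operatorname{diag}(-1,1,0)$. Let $X_2$ be $\pi/4$ times the generator of rotations about $\mathbf e_3$, and put
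$$R=e^{X_2},\qquad X_3=-RX_1R^{-1},\qquad X_4=-X_2.$$
Since $R^2X_1R^{-2}=-X_1$, we have
$$\begin{aligned}e^{X_4}e^{X_3}e^{X_2}e^{X_1}&=\mathbb I,\\ e^{-X_4}e^{-X_3}e^{-X_2}e^{-X_1}&=R^2e^{X_1}R^{-2}e^{-X_1}=\operatorname{diag}(e^2,e^{-2},1).\end{aligned}\tag{5.3}$$

Take $\chi_1,\dots,\chi_4\in C_c^\infty(-1,0)$ with integral one, supported in consecutive disjoint intervals. Let $M=\sum_l\chi_lX_l$ on $[-1,0]$. Extend $M$ periodically to $t\le0$ and by zero to $t\ge0$.

Let $\Xi'=M\Xi$ with $\Xi(0)=\mathbb I$. By (5.3), $\Xi$ is 1-periodic for $t\le0$. It is constant for $t\ge0$, and $\det\Xi=1$. For $k\in\mathbb R^3\setminus\{0\}$ put $\xi=\Xi(t)^{-T}k$, so that $\xi'=-M^T\xi$. Consider the amplitude equation
$$a'=-Ma+2\frac{\xi\cdot Ma}{|\xi|^2}\,\xi-\nu|\xi|^2a.\tag{5.4}$$
Its solutions satisfy $(\xi\cdot a)'=-\nu|\xi|^2\,\xi\cdot a$. Let $\mathcal G(k)$ be the matrix taking $a(-1)$ to $a(0)$. It is smooth in $k$.

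Fix $\beta\in(0,1]$ and let $k_0=\sqrt{\beta/\nu}\,\mathbf e_3$. The third row and column of $M$ vanish. At $k=k_0$ we thus have $\xi=k_0$ and $a'=-Ma-\beta a$. By (5.3),
$$\mathcal G(k_0)=e^{-\beta}\operatorname{diag}(e^2,e^{-2},1).$$
For $k$ near $k_0$, the matrix $\mathcal G(k)$ therefore has a simple real eigenvalue $\mu(k)>2$ with a real eigenvector $a_0(k)$. Both are smooth in $k$, and $a_0(k_0)=\mathbf e_1$.

Let $a(k,t)$ solve (5.4) with $a(k,0)=a_0(k)$. Then
$$a(k,t-1)=\mu(k)^{-1}a(k,t)\quad(t\le0),\qquad a(k,t)=e^{-\nu|k|^2t}a_0(k)\quad(t\ge0).$$
So $a$ and all its derivatives decay exponentially as $|t|\to\infty$, uniformly for $k$ near $k_0$. Over $[-1,0]$ the quantity $\xi\cdot a$ is multiplied by $\mu>2$, while its modulus cannot increase. Hence $\xi\cdot a=0$ for all $t$.

Let $\chi\ne0$ be real, smooth and supported in a small ball around $k_0$. Define
$$\Phi=-\int\chi(k)\frac{\xi\times a}{|\xi|^2}\sin(\xi\cdot x)\,dk,\qquad\Pi=-2\int\chi(k)\frac{\xi\cdot Ma}{|\xi|^2}\sin(\xi\cdot x)\,dk.$$
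Here $\xi\cdot x=k\cdot\Xi^{-1}x$, and $\Xi^{\pm1}$ are bounded with all derivatives. Integration by parts in $k$ shows that $\Phi$ and $\Pi$ are Schwartz functions of $(x,t)$. Moreover,
$$W=\operatorname{curl}\Phi=\int\chi(k)\,a\cos(\xi\cdot x)\,dk.$$
Since $(\partial_t+Mx\cdot\nabla)(\xi\cdot x)=0$, the equation in (5.2) follows from (5.4).

By Plancherel's theorem, $\int W\otimes W\,dx$ is a fixed multiple of $\int\chi^2\,a\otimes a\,dk$. As the support of $\chi$ shrinks to $k_0$, the matrix $\mathcal R(W)$ thus tends to
$$\Big(\int_{\mathbb R}|a(k_0,t)|^2dt\Big)^{-1}\int_{\mathbb R}a(k_0,t)\otimes a(k_0,t)\,dt.$$
Positive times contribute $\mathbf e_1\otimes\mathbf e_1/(2\beta)$ to the last integral. The contribution of negative times is bounded uniformly in $\beta\in(0,1]$. It remains to choose first $\beta$ and then the support of $\chi$ small. ∎

We now localize the packet. Write $\mathcal N(y)=y_t-\nu\Delta y+(y\cdot\nabla)y$.

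**Lemma 5.4.** *Let $O\subset Q$ be open and nonempty, let $\mathbf e$ be a unit vector, and let $\varepsilon>0$. There exist $Y,w,\pi,F,h$, smooth and compactly supported in $O$, with $Y$ and $w\ne0$ solenoidal, such that*
$$\mathcal N(Y)=F,\qquad\mathcal N(Y+w)+\nabla\pi=F+h,$$
$$\|Y\|_E+\|w\|_E+\|F\|_{L^1(0,T;L^2)}+\|F\|_{L^2(0,T;L^{6/5})}\le\varepsilon,$$
$$\|Y\|_5\ge1,\qquad\|h\|_\infty\le\varepsilon\|w\|_2^2,\qquad|\mathcal R(w)-\mathbf e\otimes\mathbf e|\le\varepsilon.$$

*Proof.* Take $M,\Phi,\Pi$ from Lemma 5.3. Let $\theta$ be a smooth function supported in the unit ball of $\mathbb R^4$ and equal to one on the ball of radius $1/2$. For $L\ge1$ put $\theta_L=\theta(\cdot/L)$ and
$$W_L=\operatorname{curl}(\theta_L\Phi),\qquad\Pi_L=\theta_L\Pi,\qquad U_L=-\tfrac13\operatorname{curl}(\theta_{2L}\,x\times Mx).$$
Since $M$ is trace-free, $U_L=Mx$ on the ball of radius $L$. By (5.2) and the rapid decay of $\Phi$ and $\Pi$, the residual
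$$h_L=\partial_tW_L-\nu\Delta W_L+(U_L\cdot\nabla)W_L+(W_L\cdot\nabla)U_L+\nabla\Pi_L$$
satisfies $\sup|h_L|\le c_lL^{-l}$ for every $l$.

Put $Y_L=U_L-W_L/2$ and $F_L=\mathcal N(Y_L)$. The terms quadratic in $W_L$ are the same in $\mathcal N(U_L+W_L/2)$ and in $\mathcal N(U_L-W_L/2)$. Therefore
$$\mathcal N(Y_L+W_L)+\nabla\Pi_L=F_L+h_L.$$
All these functions are supported in the ball of radius $2L$, and
$$|Y_L|+|F_L|\le cL,\qquad|\nabla Y_L|+|W_L|+|\nabla W_L|\le c.$$
As $L\to\infty$, we have $W_L\to W$ in $L^2(\mathbb R^4)$. Also $\|Y_L\|_{L^5(\mathbb R^4)}\to\infty$, because $M\not\equiv0$.

Fix $(x_*,t_*)\in O$ and put $r=L^{-10}$. Define
$$(Y,w,\pi,F,h)(x,t)=\big(r^{-1}Y_L,\ r^{-1}W_L,\ r^{-2}\Pi_L,\ r^{-3}F_L,\ r^{-3}h_L\big)\Big(\frac{x-x_*}r,\frac{t-t_*}{r^2}\Big).$$
This scaling preserves the two equations, the $L^5$-norm of $Y$, and $\mathcal R$. For large $L$ the supports lie in $O$. Each of the four norms to be bounded by $\varepsilon$ scales with the factor $r^{1/2}$ and is at most $cr^{1/2}L^4=c/L$. Finally,
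$$\|w\|_2^2=L^{-30}\|W_L\|_{L^2(\mathbb R^4)}^2,\qquad\|h\|_\infty\le c_lL^{30-l}.$$
Taking $l=61$ and $L$ large proves all claims. ∎

### 5.3. Sharpness

**Theorem 5.5.** *Let $n=3$, $y_0=0$ and $x_0\in\Omega$. There exist a force $f\in L^1(0,T;L^2(\Omega)^3)\cap L^2(0,T;H^{-1}(\Omega)^3)$ and a suitable solution $\bar y$ for the control $u^0=0$ such that*
$$\Sigma=\{T\},\qquad S=(\{x_0\}\cup\Gamma)\times\{T\}.$$
*They can be chosen so that the following holds in the setting (SW), for every $\bar\lambda\in\mathcal V$ and the data (5.1).*

*(a) The first-order conditions and (SSC2) are satisfied.*

*(b) The conclusion of Theorem 4.4 holds if and only if $\mathbb I+2D\bar\lambda(x_0)$ is positive definite, that is, if and only if (SSC1) holds.*

*(c) If $\mathbb I+2D\bar\lambda(x_0)$ has a negative eigenvalue, there are admissible pairs $v_j=(y_j,u_j)$ with*
$$J(v_j)<J(\bar v),\qquad\|u_j-\bar u\|_\infty+\|y_j-\bar y\|_E\to0.$$

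*Proof.* Choose open cylinders $O_j\Subset Q$ with pairwise disjoint time intervals that shrink to $(x_0,T)$. Choose unit vectors $\mathbf e^j$ such that every unit vector is an accumulation point of the sequence. Apply Lemma 5.4 with $O_j$, $\mathbf e^j$ and $\varepsilon=2^{-j}$, and put
$$\bar y=\sum_jY_j,\qquad f=\sum_jF_j.$$
Since $L^{6/5}(\Omega)\subset H^{-1}(\Omega)$, the force has the stated regularity.

The function $\bar y$ belongs to $C([0,T];H)\cap L^2(0,T;V)$ and is smooth on $\bar Q\setminus\{(x_0,T)\}$. The supports are disjoint, so $\mathcal N(\bar y)=f$ in $Q$. Hence (3.4) holds with equality. The same is true of (3.3), first for $t<T$ and then for $t=T$ by continuity. Thus $\bar y$ is suitable. Since $\|Y_j\|_5\ge1$ for all $j$, the point $(x_0,T)$ is singular. This identifies $\Sigma$ and $S$, and (a) follows from Lemma 5.1.

The function $\bar\lambda$ is smooth and vanishes near $\Gamma$. So (SSC1) is equivalent to positive definiteness of $\mathbb I+2D\bar\lambda(x_0)$. In that case Theorem 4.4 gives quadratic growth.

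For the remaining claims put
$$y_j=\bar y+w_j,\qquad u_j=\bar u+h_j+\|h_j\|_\infty\mathbf 1.$$
As above, $y_j$ is a suitable solution for $u_j$. Each component of $u_j-\bar u$ lies between $0$ and $2^{1-j}\|w_j\|_2^2$. Hence $v_j=(y_j,u_j)$ is admissible for large $j$, and it converges to $\bar v$ in the norms of (c). Since $w_j(T)=0$, we also have $\|v_j-\bar v\|_*/\|w_j\|_2\to1$.

Let $\mathbf e$ be a unit eigenvector for the smallest eigenvalue $\mu_0$ of $\mathbb I+2D\bar\lambda(x_0)$. Pass to a subsequence with $\mathbf e^j\to\mathbf e$. The control terms in (4.3) are $o(\|w_j\|_2^2)$, and the supports of the $w_j$ shrink to $(x_0,T)$. Therefore
$$\frac{J(v_j)-J(\bar v)}{\|v_j-\bar v\|_*^2}=\frac12\big(\mathbb I+2D\bar\lambda(x_0)\big):\mathcal R(w_j)+o(1)\longrightarrow\frac{\mu_0}2.$$
If $\mu_0\le0$, this excludes (4.7) and completes the proof of (b). If $\mu_0<0$, it proves (c). ∎

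**Remark 5.6.** Every symmetric trace-free matrix $A$ equals $D\bar\lambda(x_0)$ for some $\bar\lambda\in\mathcal V$: cut off the vector potential $-\frac13(x-x_0)\times A(x-x_0)$ and take the curl. So all cases of Theorem 5.5 occur. A single singular point can thus destroy local optimality although all constraints are strongly active. Moreover, $\kappa>0$ in (SSC1) cannot be replaced by $\kappa=0$.

## REFERENCES

[1] D. Albritton, E. Brué, and M. Colombo. Non-uniqueness of Leray solutions of the forced Navier-Stokes equations. *Ann. of Math.*, 196:415–455, 2022.

[2] B. J. Bayly. Three-dimensional instability of elliptical flow. *Phys. Rev. Lett.*, 57:2160–2163, 1986.

[3] J. F. Bonnans. Second-order analysis for control constrained optimal control problems of semilinear elliptic systems. *Appl. Math. Optim.*, 38:303–325, 1998.

[4] Y. Brenier. The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem. arXiv:1706.04180.

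[5] L. Caffarelli, R. Kohn, and L. Nirenberg. Partial regularity of suitable weak solutions of the Navier-Stokes equations. *Comm. Pure Appl. Math.*, 35:771–831, 1982.

[6] E. Casas and K. Chrysafinos. A discontinuous Galerkin time-stepping scheme for the velocity tracking problem. *SIAM J. Numer. Anal.*, 50:2281–2306, 2012.

[7] E. Casas and K. Chrysafinos. Analysis of the velocity tracking control problem for the 3D evolutionary Navier-Stokes equations. *SIAM J. Control Optim.*, 54:99–128, 2016.

[8] E. Casas and K. Kunisch. Optimal control of the 2D evolutionary Navier-Stokes equations with measure valued controls. arXiv:2007.03991.

[9] E. Casas, M. Mateos, and J.-P. Raymond. Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier-Stokes equations. *SIAM J. Control Optim.*, 46:952–982, 2007.

[10] E. Casas and F. Tröltzsch. Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems. *Vietnam J. Math.*, 44:181–202, 2016.

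[11] A. D. D. Craik and W. O. Criminale. Evolution of wavelike disturbances in shear flows: a class of exact solutions of the Navier-Stokes equations. *Proc. Roy. Soc. London A*, 406:13–26, 1986.

[12] M. Dolce and G. Mescolini. Self-similar instability and non uniqueness of vanishing viscosity solutions for the forced 2D Euler equations. Preprint, 2024.

[13] A. Domínguez Corella, N. Jork, Š. Nečasová, and J. S. H. Simon. Stability analysis of the Navier-Stokes velocity tracking problem with bang-bang controls. arXiv:2307.07283.

[14] H. Jia and V. Šverák. Local-in-space estimates near initial time for weak solutions of the Navier-Stokes equations and forward self-similar solutions. *Invent. Math.*, 196:233–265, 2014.

[15] H. Kwon. The role of the pressure in the regularity theory for the Navier-Stokes equations. arXiv:2104.03160.

[16] Z. Lei and X. Ren. A simplified proof of finite-time blowup of Navier-Stokes with smooth forcing. arXiv:2611.41379.

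[17] J. Serrin. The initial value problem for the Navier-Stokes equations. In R. E. Langer, editor, *Nonlinear Problems*, pages 69–98. University of Wisconsin Press, Madison, 1963.

[18] H. Sohr. *The Navier-Stokes Equations. An Elementary Functional Analytic Approach.* Birkhäuser, Basel, 2001.

[19] F. Tröltzsch and D. Wachsmuth. Second-order sufficient optimality conditions for the optimal control of Navier-Stokes equations. *ESAIM Control Optim. Calc. Var.*, 12:93–119, 2006. Theorem numbers refer to the preprint version.

[20] B. Vexler. Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641.

[21] J. Wolf. On the local regularity of suitable weak solutions to the generalized Navier-Stokes equations. *Ann. Univ. Ferrara*, 61:149–171, 2015.
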